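# Finite State Stochastic Games: A Short Proof of the Existence and Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A pursuer and an evader control a finite Markov chain, and the pursuer pays a running cost until the chain is absorbed. Suppose that the action sets are compact, the data are continuous, and each one-step game has a value in pure actions. Suppose also that either all pairs of stationary strategies give absorption at a uniform rate, or the cost is bounded below by a positive number and one stationary strategy of the pursuer forces absorption at a uniform rate. Kushner and Chamberlain proved that the game then has a pure stationary saddle point, that its value is the only solution of the dynamic programming equation, and that value iteration converges to it from any initial vector. A short, self-contained proof is given, in which all three conclusions are read from one chain of inequalities. For bounded costs, the argument also gives the value and nearly optimal strategies without compactness or continuity.

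## I. Introduction

In Shapley's stochastic games [2], play stops with positive probability at every step, and the dynamic programming operator is a contraction. In a game of pursuit, capture may take several steps, and a poor pursuer may never achieve it. Kushner and Chamberlain [1, Theorem 1] showed that Shapley's conclusions survive under conditions which allow for this. The purpose of this paper is to prove their theorem, under their hypotheses, by a short direct argument.

The states are $0,1,\dots,N$. State $0$ (capture) is absorbing and free of cost. In a state $i\ge1$, the pursuer picks $\alpha$ from a nonempty set $U_i$ and the evader picks $\beta$ from a nonempty set $V_i$. The pursuer then pays $k(\alpha,\beta,i)$, and the chain moves to $j$ with probability $p_{ij}(\alpha,\beta)$. A *strategy* is a vector $u\in\prod_1^N U_i$ or $v\in\prod_1^N V_i$. Let $P(u,v)$ be the substochastic matrix with entries $p_{ij}(u_i,v_i)$, $1\le i,j\le N$, and let $K(u,v)$ be the vector with entries $k(u_i,v_i,i)$. The vector of expected total costs is

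$$C^{u,v}=\sum_{n=0}^\infty P^n(u,v)K(u,v).$$

Inequalities, extrema and limits of vectors are taken componentwise. Write $e=(1,\dots,1)$ and $\|x\|=\max_i|x_i|$.

Three questions are at issue. Does $C^{u,v}$ have a saddle point? Does the dynamic programming equation determine the value? Can the value be computed by iteration from an arbitrary vector? The answers depend on the capture condition

$$P^N(u,v)e\le(1-\rho)e, \tag{1}$$

where $0<\rho\le 1$ is fixed. Either (1) is assumed for all pairs, and the costs may have any sign, or it is assumed for one strategy $\tilde u$ against all $v$, and the costs are bounded below by a positive number. Since (1) gives $P^{mN+r}(u,v)e\le(1-\rho)^me$ for $0\le r<N$, it bounds the mean time to capture:

$$\sum_{n=0}^\infty P^n(u,v)e\le Le,\qquad L=N/\rho. \tag{2}$$

The proof in [1] extends (1) to time-varying strategies, solves the one-player problems, and establishes lattice properties of the cost vectors. It then identifies the upper and lower values, and finally treats the iteration by estimating products of different transition matrices. Patek and Bertsekas [3] and Yu [4] cover wider classes of games, which are not considered here, by building on the one-player theory of Bertsekas and Tsitsiklis [5]. The argument in [4, Section 2.2] is compact, but it imports existence, uniqueness and convergence for one player from [5]. It also uses an analysis of recurrent classes and a separate convergence theorem for monotone nonexpansive maps.

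The proof below starts from the iteration. The pursuer plays optimally in the one-step game at the *lower* limit of the iterates, and the evader does so at the *upper* limit. These two strategies satisfy

$$C^{\bar u,v}\le\liminf_n C^n\le\limsup_n C^n\le C^{u,\bar v}\qquad\text{for all }u,v,$$

and the theorem follows on setting $u=\bar u$, $v=\bar v$. The one preliminary is that the iterates are bounded, and their running maximum reduces this to an inequality with a single matrix. No one-player theory, lattice of costs, weighted norm, classification of states, product of different matrices, or fixed point theorem is needed.

The individual devices are known. Lemma 1 is the usual evaluation of a stationary strategy (compare [1, Lemma 1] and [5]). Gaubert and Gunawardena [6, Lemmas 2 and 3, and Theorem 8] obtain one-sided inequalities for a monotone map from minima along a finite piece of an orbit, and from the lower limit of a bounded orbit. Proving convergence by comparing upper and lower limits is the method of Barles and Perthame [7] and Barles and Souganidis [8]. The contribution here is their combination into a proof of this theorem. No result of these papers is assumed.

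## II. The Discrete Markov Game

Lemma 1 turns a one-step inequality into a bound on a total cost. Theorem 1 is the theorem of [1], and its proof uses only Lemma 1 and (2). The two remaining statements are supplements. Corollary 1 allows the opponent to use memory and randomization, and Theorem 2 dispenses with compactness and continuity.

**Lemma 1.** *Let $P$ be a substochastic matrix and $g$ a vector. Suppose that either $t=\sum_0^\infty P^ne$ is finite, or $g\ge\delta e$ for some $\delta>0$. Put $G=\sum_0^\infty P^ng$, whose components may be $+\infty$ in the second case. Then, for $x\in\mathbb R^N$,*

$$x\le Px+g\ \Longrightarrow\ x\le G,\qquad\qquad x\ge Px+g\ \Longrightarrow\ x\ge G.$$

*Proof.* By iteration, $x$ is at most (respectively, at least) $P^nx+\sum_{m<n}P^mg$. It suffices to show that this vector tends to $G$. Now $|(P^nx)_i|\le\|x\|(P^ne)_i\le\|x\|$. If $t_i<\infty$, then $(P^nx)_i\to0$ and the series for $G_i$ converges absolutely. If $t_i=\infty$, then $G_i\ge\delta t_i=\infty$, and the bounded term $(P^nx)_i$ does not affect the limit. Q.E.D.

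For $x\in\mathbb R^N$, define

$$H(u,v,x)=P(u,v)x+K(u,v),\qquad Tx=\inf_u\sup_vH(u,v,x).$$

The $i$th component of $H$ depends on the strategies only through $u_i$ and $v_i$.

**Theorem 1** (Kushner and Chamberlain). *Let $\kappa=\sup|k|<\infty$. Assume one of the following two conditions.*

*(A-1) For some $\rho>0$, inequality (1) holds for all $u$ and $v$.*

*(A-2) For some $\delta>0$, $K(u,v)\ge\delta e$ for all $u$ and $v$; and for some $\tilde u$ and $\rho>0$, inequality (1) holds for $u=\tilde u$ and all $v$.*

*Assume also both of the following.*

*(A-3) $Tx=\sup_v\inf_uH(u,v,x)$ for every $x\in\mathbb R^N$.*

*(A-4) The sets $U_i$ and $V_i$ are compact, and $p_{ij}(\cdot,\cdot)$ and $k(\cdot,\cdot,i)$ are continuous on $U_i\times V_i$.*

*Then there is a pair $(\bar u,\bar v)$, with finite cost $C=C^{\bar u,\bar v}$, such that*

$$C^{\bar u,v}\le C\le C^{u,\bar v}\qquad\text{for all }u,v. \tag{3}$$

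*The vector $C$ is the only solution in $\mathbb R^N$ of $C=TC$, and the inf sup in this equation is attained at $(\bar u,\bar v)$:*

$$H(\bar u,v,C)\le C\le H(u,\bar v,C)\qquad\text{for all }u,v. \tag{4}$$

*For every $C^0\in\mathbb R^N$, the sequence $C^{n+1}=TC^n$ converges to $C$.*

*Proof.* Since every $P(u,v)$ is substochastic,

$$x\le y+ae,\ \ a\ge0\quad\Longrightarrow\quad Tx\le Ty+ae. \tag{5}$$

In particular, $T$ is monotone. By (A-4), the outer infimum in the definition of $T$ and the outer supremum in (A-3) are attained, state by state. Thus for each $x$ there are strategies $u^x$ and $v^x$ with

$$H(u^x,v,x)\le Tx\le H(u,v^x,x)\qquad\text{for all }u,v. \tag{6}$$

Fix $C^0$. In case (A-1), let $\tilde u$ be any strategy.

1°. *The sequence $C^n$ is bounded.* Put $c=\|C^1-C^0\|$. Fix $n$, and let

$$Y=\max(C^0,\dots,C^n),\qquad Z=\min(C^0,\dots,C^n).$$

By monotonicity, $C^1,\dots,C^{n+1}$ all lie between $TZ$ and $TY$. Since $C^0$ is within $c$ of $C^1$,

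$$Y\le TY+ce,\qquad Z\ge TZ-ce.$$

Hence $Y\le P(\tilde u,v^Y)Y+(\kappa+c)e$, by (6). Lemma 1 and (2) now give $C^n\le Y\le(\kappa+c)Le$.

Under (A-1), in the same way, $Z\ge P(u^Z,v)Z-(\kappa+c)e$ for any $v$, so that $C^n\ge Z\ge-(\kappa+c)Le$. Under (A-2) the costs are nonnegative, and $C^n\ge-\|C^0\|e$ by induction on $n$.

2°. *The finite vectors $x=\liminf C^n$ and $y=\limsup C^n$ satisfy*

$$Tx\le x,\qquad y\le Ty. \tag{7}$$

Let $a>0$. For all large $n$ we have $x-ae\le C^n\le y+ae$, and so $Tx-ae\le C^{n+1}\le Ty+ae$ by (5). Let $n\to\infty$, and then $a\to0$.

3°. *Conclusion.* Put $\bar u=u^x$ and $\bar v=v^y$. By (6) and (7),

$$H(\bar u,v,x)\le x,\qquad y\le H(u,\bar v,y)\qquad\text{for all }u,v. \tag{8}$$

Under either (A-1) or (A-2), Lemma 1 applies to $P(u,v)$ and $g=K(u,v)$ for every pair of strategies. Therefore (8) gives

$$C^{\bar u,v}\le x\le y\le C^{u,\bar v}\qquad\text{for all }u,v. \tag{9}$$

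Take $u=\bar u$ and $v=\bar v$. The two ends of (9) coincide, so $x=y=C^{\bar u,\bar v}$. Call this vector $C$. Then $C^n\to C$, and (7), (8), (9) become $C=TC$, (4), (3), respectively.

By (3), $C=\inf_u\sup_vC^{u,v}$, so the limit does not depend on $C^0$. Finally, if $C^0=TC^0$, the sequence is constant, and hence $C^0=C$. Q.E.D.

A *policy* is a rule which chooses a player's action, possibly at random, as a measurable function of the past and the present state. The cost of a pair of policies is the expected sum of the running costs.

**Corollary 1.** *Under the hypotheses of Theorem 1, the cost is at most $C$ when $\bar u$ is played against any policy of the evader. It is at least $C$ when $\bar v$ is played against any policy of the pursuer.*

*Proof.* Let $X_n$ be the state at time $n$, $\tau$ the capture time, and $S_n$ the sum of the first $n$ costs. Give $C$ the value $0$ at state $0$. By (4) and successive conditioning, $E_i[S_n+C_{X_n}]$ is at most $C_i$ when $\bar u$ is used, and at least $C_i$ when $\bar v$ is used. If $E_i\tau<\infty$, this expectation tends to the cost by dominated convergence. If $E_i\tau=\infty$ and (A-2) holds, its limit and the cost are both $+\infty$. This settles case (A-2).

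Under (A-1), consider the auxiliary game with running cost $1$ in which the evader chooses both $\alpha$ and $\beta$ and the pursuer has a single action. It satisfies (A-2), (A-3) and (A-4). By the case just proved, its finite value bounds $E_i\tau$ for all policies. Thus the first paragraph applies again. Q.E.D.

The next statement contains Theorem 2 of [1].

**Theorem 2.** *Let $k$ be bounded, and assume (A-3) and either (A-1) or (A-2). Then, for every $C^0\in\mathbb R^N$, the sequence $C^{n+1}=TC^n$ converges to the finite vector*

$$C=\inf_u\sup_vC^{u,v}=\sup_v\inf_uC^{u,v}.$$

*Let $0<\epsilon<\eta$, with $\eta<\delta$ in case (A-2), and let $u^n$, $v^n$ satisfy*

$$H(u^n,v,C^n)-\epsilon e\le C^{n+1}\le H(u,v^n,C^n)+\epsilon e\qquad\text{for all }u,v. \tag{10}$$

*Then, for all sufficiently large $n$,*

$$C^{u^n,v}-M\eta e\le C\le C^{u,v^n}+M\eta e\qquad\text{for all }u,v, \tag{11}$$

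*where $M=L$ in case (A-1) and $M=\|C\|/(\delta-\eta)$ in case (A-2).*

*Proof.* Without (A-4), strategies can still be chosen to satisfy (6) up to any prescribed positive error. With error $1$, step 1° holds with $\kappa+c+1$ in place of $\kappa+c$. Step 2° is unchanged. So $x=\liminf C^n$ and $y=\limsup C^n$ are finite and satisfy (7).

Let $\eta>0$, with $\eta<\delta$ in case (A-2). For $z\in\mathbb R^N$, put $M_z=L$ in case (A-1) and $M_z=\|z\|/(\delta-\eta)$ in case (A-2). For every pair $(u,v)$,

$$\begin{aligned}
H(u,v,z)\le z+\eta e\ &\Longrightarrow\ C^{u,v}\le z+M_z\eta e,\\
H(u,v,z)\ge z-\eta e\ &\Longrightarrow\ C^{u,v}\ge z-M_z\eta e.
\end{aligned} \tag{12}$$

To see this, write $K=K(u,v)$ and apply Lemma 1 with $g=K-\eta e$ and $g=K+\eta e$, respectively. Under (A-1), the sum $G$ is within $L\eta$ of $C^{u,v}$, by (2). Under (A-2),

$$K-\eta e\ge(1-\eta/\delta)K\ge(\delta-\eta)e,\qquad K+\eta e\le(1+\eta/\delta)K.$$

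The lemma therefore gives $(1-\eta/\delta)C^{u,v}\le z$ in the first line and $z\le(1+\eta/\delta)C^{u,v}$ in the second, and (12) follows.

Now choose $u^x$ and $v^y$ in (6) with error $\eta$. By (7) and (12),

$$\inf_u\sup_vC^{u,v}\le x+M_x\eta e,\qquad \sup_v\inf_uC^{u,v}\ge y-M_y\eta e.$$

Letting $\eta\to0$ gives $\inf_u\sup_vC^{u,v}\le x\le y\le\sup_v\inf_uC^{u,v}$. Since a sup inf never exceeds the corresponding inf sup, all four vectors are equal. This proves the first assertion.

For the second, take $\epsilon$ and $\eta$ as in the statement. For large $n$, $\epsilon+\|C^n-C\|+\|C^{n+1}-C\|\le\eta$. Then (10) gives $H(u^n,v,C)\le C+\eta e$ and $H(u,v^n,C)\ge C-\eta e$ for all $u,v$. Applying (12) with $z=C$ yields (11). Q.E.D.
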